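# Convex cogeneration dispatch with a competitive ratio polylogarithmic in fleet size and horizon

Claude

*Autonomous unpublished manuscript*

**Keywords:** energy systems; online algorithms; convex function chasing; learning-augmented algorithms

#### Abstract

A learning-augmented dispatch algorithm inherits its worst-case guarantee from a baseline. When $n$ generators with convex costs and $\ell_1$ ramping costs must meet several demands at once, such as power and steam, the best known baselines have competitive ratio $O(n)$. We show that much better baselines exist if each generator has one setpoint and its own convex cost, and the generators interact only through $m$ fixed linear aggregates. A deterministic online algorithm then meets all capacity and balance constraints exactly and is $O(m^4\log^2 n\,\log^2(nT))$-competitive over $T$ rounds, for any coupling matrix and any positive ramp prices. The proof uses minimax and does not give an efficient implementation. The restriction on the coupling matters. With only two demands, and $n$ a power of two, arbitrarily small variations in the steam-to-power ratios force a ratio of $\sqrt{n-1}$ within $n-1$ rounds.

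#### Impact Statement

Operators coordinate growing numbers of small resources through a few shared constraints. In a convex model, we show that the worst-case cost of not knowing the future is governed by the rank of this coupling, and grows only polylogarithmically with the fleet and the horizon. The result is asymptotic and describes what a baseline for a large fleet can achieve.

# 1. Introduction

Variable renewable generation forces dispatchable generators to ramp often, and ramping is costly. Christianson et al. (2025) study this problem for a cogeneration plant, whose turbines must jointly meet demands for electricity and steam. Their algorithm ROBUSTML nearly matches a machine-learned policy while staying within a constant factor of a chosen baseline, up to an additive diameter term. This protection is only as good as the baseline, and a greedy baseline can be arbitrarily worse than the offline optimum. We therefore ask: *as the fleet grows, how good can a baseline be when it must balance more than one commodity?*

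With convex costs, dispatch is a case of convex function chasing (Friedman & Linial, 1993). That problem admits $O(n)$-competitive algorithms in dimension $n$ (Argue et al., 2021; Sellke, 2020), and this order is optimal in every norm (Christianson, 2026). Better bounds need structure. The closest result is that of Bansal and Coester (2022), who give an explicit $O(\log n)$-competitive algorithm for dividing *one* resource among $n$ sites with monotone convex costs. Bhattacharya et al. (2023) obtain logarithmic ratios for packing and covering constraints that may be slightly violated. Argue et al. (2020) treat Euclidean requests of low dimension, whereas balance constraints have low *codimension*. Lu et al. (2013) study online cogeneration in a different model, with startup costs and external supply. To our knowledge, no ratio below $O(n)$ was known for separable convex costs under two or more general balance constraints.

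The difficulty lies in restoring balance. With one commodity, a megawatt removed from one generator can be added to any other. With two, the generators that can still move may have almost the same steam-to-power ratio. A small correction then requires large opposing ramps, and the set of generators that can move changes from round to round.

#### 1.1. Contributions

We make two contributions. *First*, for separable convex costs coupled through $m$ fixed linear aggregates, we prove that an $O(m^4\log^2n\,\log^2(nT))$-competitive deterministic algorithm exists (Theorem 3.1). The bound does not depend on the conditioning of the coupling, the ramp prices, or the curvature of the costs. *Second*, we show that the rank of the coupling cannot be dispensed with (Proposition 4.1). Thus, over polynomial horizons, cogeneration with fixed steam-to-power ratios has a polylogarithmic competitive ratio, while cogeneration with freely fluctuating ratios has a polynomial one.

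Our reduction to tracking a posterior follows the minimax approach of Kesselheim et al. (2026). The two main tools are a slowly moving approximation of a posterior mean, and a random choice of a few *swing generators* that absorb the imbalance of all the others. The first combines the integration by parts behind the functional Steiner point (Sellke, 2020) with the dual of semi-discrete optimal transport (Aurenhammer et al., 1998). The second combines maximum-volume bases (Awerbuch & Kleinberg, 2008) with the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001).

# 2. Model and Preliminaries

There are $n\ge2$ generators. The operator knows an initial dispatch $\mathbf x_0\in\mathbb R^n$, ramp prices $\alpha_i>0$, and a matrix $A\in\mathbb R^{m\times n}$ with $m\ge1$. Column $\mathbf a_i$ gives the contribution of generator $i$ to each aggregate, per unit of its setpoint. Round $t$ reveals:

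- for each $i$, a compact interval $I_{t,i}$ and a continuous convex cost $f_{t,i}:I_{t,i}\to\mathbb R_+$;
- a closed convex set $\mathcal D_t\subseteq\mathbb R^m$ and a continuous convex cost $g_t:\mathcal D_t\to\mathbb R_+$.

The operator then chooses $\mathbf x_t$ in the set $X_t=\{\mathbf x\in\prod_i I_{t,i}:A\mathbf x\in\mathcal D_t\}$, which we assume is nonempty. The total cost is

$$\sum_{t=1}^T\Big(f_t(\mathbf x_t)+\sum_{i=1}^n\alpha_i|x_{t,i}-x_{t-1,i}|\Big),\qquad f_t(\mathbf x):=\sum_{i=1}^n f_{t,i}(x_i)+g_t(A\mathbf x).\tag{2.1}$$

Cogeneration with fixed steam-to-power ratios is the case $m=2$, with $\mathcal D_t$ the single point given by the two demands. Each monitored line in a DC power flow model adds one row to $A$. The varying intervals model outages and renewable availability. This is a convex counterpart of the model of Christianson et al. (2025), whose turbines have separate power and steam setpoints and possibly nonconvex costs. As there, ramping is priced but not limited.

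We write $C_{\rm ALG}$ for the cost of an algorithm and $\rm OPT$ for the minimum of (2.1) in hindsight. An online algorithm is $K$-*competitive* if its decisions are always feasible and $C_{\rm ALG}\le K\cdot{\rm OPT}$. Randomization does not help, since by convexity the mean trajectory is feasible and no more costly. The letter $C$ denotes absolute constants that may change between uses.

# 3. Algorithm

We first design a policy, SWING, for instances drawn from a known prior. Let $\mathbf y$ be the optimal trajectory of the random instance, and let $\mathbb E_t$ denote expectation given the first $t$ rounds. The posterior mean $\mathbb E_t\mathbf y_t$ is feasible and has low fuel cost, but it may ramp far too much. Each generator can instead follow its own coordinate lazily, but this breaks the balance constraints.

SWING repairs the balance using only $O(m\log (2T))$ swing generators, which leaves a low-dimensional tracking problem. One choice of swing generators may overload them, so it averages over a random choice.

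> **Algorithm 1:** SWING, for a prior on instances of length $T$ with ${\rm OPT}\le1$. In each round $t$:
>
> 1. For each generator, update a reference setpoint $u_{t,i}$ and an estimate $h_{t,i}$ of the posterior spread of $y_{t,i}$ (Lemma 6.2).
> 2. For each value of a random seed $\xi$, select swing generators, favoring those with large $h_{t,i}$. This gives matrices with $A(R_tQ_t+N_t)=A$, where $Q_t$ has few rows (Lemma 6.3).
> 3. Track the vector $Q_t(\mathbf y_t-\mathbf u_t)$, obtaining a slight reweighting $\rho_t^\xi$ of the posterior (Lemma 6.1).
> 4. Dispatch the average over $\xi$ of $\ \mathbf u_t+(R_tQ_t+N_t)\,\mathbb E_t[\rho^\xi_t(\mathbf y_t-\mathbf u_t)]$.

Minimax and compactness remove the prior, and doubling removes the knowledge of $T$ and $\rm OPT$. This gives our main result, which we prove in Section 6.

**Theorem 3.1.** *In the model of Section 2, for every $A$, $\alpha$ and $\mathbf x_0$, there exists a deterministic online algorithm, not told the horizon, that is $K(T)$-competitive on all instances of length $T$, where*

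$$K(T)=C\,m^4\log^2 n\,\log^2(nT).$$

The theorem extends to unknown couplings, and it can be combined with machine-learned advice.

**Corollary 3.2.**

*(a) Suppose that round $t$ uses its own matrix $A_t$, revealed in that round, and that the rows of all the $A_t$ span a space of dimension at most $m$. Then a $2(m+1)K(T)$-competitive algorithm exists.*

*(b) Suppose that $A$ is fixed, each $X_t$ has diameter at most $D$ in the ramping norm, and $f_t\ge c$ on $X_t$, for known $D,c>0$. Then a $2K(\lceil D/c\rceil)$-competitive algorithm exists, whatever the horizon.*

*(c) Suppose that $A$ is fixed and each $X_t$ has diameter at most a known $D$. For any feasible policy ML and any $\epsilon,\delta>0$, some online algorithm has cost at most*

$$\min\Big\{(1+\epsilon+\delta)C_{\rm ML},\ \Big(1+\frac{1+\epsilon}{\delta}\Big)K(T)\,{\rm OPT}+\Big(1+\frac2\epsilon\Big)D\Big\}.$$

*Proof.* (a) Follow the algorithm of Theorem 3.1 for the span of the rows seen so far, simulated from round 1. At most $m+1$ algorithms are used. Each has cost at most $K(T){\rm OPT}$ up to its last use, so it stays within that distance of $\mathbf x_0$. Routing each switch through $\mathbf x_0$ gives the bound.

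(b) Restart from the current point every $\lceil D/c\rceil$ rounds. Each restart adds at most $D$ to the offline cost, and the optimum paid at least $D$ in the preceding block.

(c) Theorem 3.1 of Christianson et al. (2025) states that ROBUSTML satisfies this bound with the cost of any chosen baseline in place of $K(T){\rm OPT}$. Use our algorithm as the baseline. ∎

Part (a) covers weather-dependent conversion ratios. If they are affine functions of temperature, pressure and humidity, the rows of the two balance constraints span at most eight dimensions, whatever the size of the fleet.

# 4. Lower Bounds and Discussion

A factor $\Omega(\log n)$ is necessary even for $m=1$, since the model contains uniform metrical task systems (Borodin et al., 1992). Convexity is also necessary: without it, deterministic algorithms have ratio $\Omega(n)$ for one resource (Bansal & Coester, 2022). The next result shows that a polynomial dependence on the rank of the coupling is unavoidable. It adapts the Hadamard construction of Bubeck et al. (2020).

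**Proposition 4.1.** *Let all ramp prices be $1$ and all fuel costs be $0$.*

*(a) Let $n\ge2$ be a power of two and let $\eta\in(0,1)$. Suppose that each generator makes $1\pm\eta$ units of steam per unit of power, with the signs chosen anew in each round, and that both demands must be met exactly. Then every online algorithm has ratio at least $\sqrt{n-1}$ on some instance of length $n-1$.*

*(b) If $m\le n$ is a power of two and $A=[I_m\ 0]$, then every online algorithm has ratio at least $\sqrt m$ on some instance of length $m$.*

*Proof.* (a) Let $\mathbf 1,\mathbf b_1,\dots,\mathbf b_{n-1}\in\{\pm1\}^n$ be the rows of a Hadamard matrix. Take $\mathbf x_0=\mathbf 1$ and $I_{t,i}=[0,2]$. In round $t$, generator $i$ has ratio $1+\eta b_{t,i}$, the power demand is $n$, and the steam demand is $n+\eta\tau_t$. The adversary picks $\tau_t\in\{\pm1\}$ with $\tau_t\langle\mathbf b_t,\mathbf x_{t-1}\rangle\le0$.

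The two constraints force $\langle\mathbf b_t,\mathbf x_t\rangle=\tau_t$, so the algorithm moves at least $1$ in every round. The point $\mathbf y=\mathbf 1+\frac1n\sum_t\tau_t\mathbf b_t$ is feasible in every round, and $\|\mathbf y-\mathbf 1\|_1\le\sqrt n\,\|\mathbf y-\mathbf 1\|_2=\sqrt{n-1}$.

(b) Take $\mathbf x_0=0$ and $I_{t,i}=[-1,1]$. Require $\langle\mathbf b_t,A\mathbf x\rangle=\tau_t$ for the $m$ rows of a Hadamard matrix of order $m$, with signs chosen in the same way. The algorithm pays at least $m$, and the optimum pays at most $\sqrt m$. ∎

Part (a) also holds when turbines have separate power and steam setpoints $p_i,s_i$, only power ramps are priced, and turbine $i$ has the convex cost $|s_i-(1+\eta b_{t,i})p_i|/\eta$. The total fuel cost in round $t$ is then at least $|\tau_t-\langle\mathbf b_t,\mathbf p_t\rangle|$, so each round still costs at least $1$. Hence Theorem 3.1 cannot extend to arbitrary convex costs of two setpoints per turbine.

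# 5. Conclusions

For separable convex costs coupled through a fixed number of linear aggregates, online dispatch has a competitive ratio polylogarithmic in the fleet size and the horizon. Arbitrarily small fluctuations that raise the rank of the coupling can destroy this guarantee.

Three questions remain. First, our worst-case algorithm comes from an existence argument, and an efficient version would be needed in practice. Second, we do not know whether the dependence on $T$ can be removed without the assumptions of Corollary 3.2(b). Finally, the exponents are unlikely to be optimal. In the single-resource setting of Bansal and Coester (2022), their bound is sharper than ours.

# 6. Proof of Theorem 3.1

By translating and rescaling the coordinates, which only rescales the columns of $A$ and translates $\mathcal D_t$ and $g_t$, we may assume that $\mathbf x_0=0$ and $\alpha_i=1$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathbf e_i$ for the unit vectors.

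Fix a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, where $\mathcal F_0$ is trivial. Let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a process $\mathbf z$ with $\mathbf z_0=0$, not necessarily adapted, define

$${\rm mov}(\mathbf z)=\mathbb E\sum_{t=1}^T\|\mathbf z_t-\mathbf z_{t-1}\|.$$

An *$\epsilon$-weight* at time $t$ is a random variable $\rho$ with $|\rho-1|\le\epsilon$ and $\mathbb E_t\rho=1$.

#### 6.1. Tracking a posterior mean

**Lemma 6.1.** *Let $\mathbf z$ take values in $\mathbb R^k$, with $\mathbf z_0=0$ and $\|\mathbf z_t\|\le M$ always. For $\epsilon,\delta\in(0,\frac12]$, there are $\epsilon$-weights $\rho_t$ such that $\hat{\mathbf z}_t=\mathbb E_t[\rho_t\mathbf z_t]$ satisfies*

$${\rm mov}(\hat{\mathbf z})\le\frac C\epsilon\Big(k+\log\frac1\delta\Big)\big({\rm mov}(\mathbf z)+\delta TM\big).$$

*Proof.* Scale so that $M=1$, and put $\eta=\epsilon/3$. Let $Z$ be the finite set of all values of the process, including $0$. Let $\Gamma=\{\pm2\mathbf e_j:j\le k\}$ and $Z'=Z\cup\Gamma$.

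Let $\theta\in\mathbb R^k$ have density proportional to $e^{-\|\theta\|_\infty}$. Then $\|\theta\|_\infty$ has the Gamma$(k,1)$ law, so $\mathbb P(\|\theta\|_\infty>r)\le2^ke^{-r/2}$. With $L=2\ln(2^{k+3}k/\delta)$, we obtain

$$\mathbb P(\|\theta\|_\infty>L)\le\frac{\delta}{8k},\qquad\mathbb E_\theta(\|\theta\|_\infty-L)_+\le\delta.\tag{6.1}$$

For $\varphi:Z'\to\mathbb R$, let $\varphi^*(\theta)=\max_{\mathbf w\in Z'}(\langle\theta,\mathbf w\rangle-\varphi(\mathbf w))$. The maximizer is unique for almost every $\theta$. Let $\pi_\varphi$ be its law and $\bar\pi_\varphi$ its mean. Integration by parts gives

$$\bar\pi_\varphi=\mathbb E_\theta\nabla\varphi^*=\mathbb E_\theta\big[\varphi^*(\theta)\,\nabla\|\theta\|_\infty\big].$$

The gradient of $\|\theta\|_\infty$ has $\ell_1$ norm $1$ almost everywhere, so

$$\|\bar\pi_\varphi-\bar\pi_\psi\|\le d(\varphi,\psi):=\mathbb E_\theta|\varphi^*-\psi^*|.\tag{6.2}$$

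Since $\theta$ has mean zero, we also have

$$\varphi(\mathbf w)+\mathbb E_\theta\varphi^*\ge0\quad\text{for all }\mathbf w\in Z'.\tag{6.3}$$

*The update.* Let $p_t$ be the law of $\mathbf z_t$ given $\mathcal F_t$, and let $\mu_t=(1-\delta)p_t+\delta\,{\rm Unif}(\Gamma)$. Define

$$\Phi_t(\varphi)=\sum_{\mathbf w}\mu_t(\mathbf w)\varphi(\mathbf w)+\mathbb E_\theta\varphi^*,$$

which is nonnegative by (6.3). Start from $\varphi_0(\mathbf w)=3L\|\mathbf w\|$. On each atom of $\mathcal F_t$, let $\varphi_t$ minimize $\Phi_t(\varphi)+\eta\,d(\varphi,\varphi_{t-1})$.

Replacing $\varphi$ by its lower convex envelope leaves $\varphi^*$ unchanged and does not increase the objective. We may therefore search among the functions that equal their envelope on $Z'$, which form a closed set. Within this set, the sublevel sets of the objective are bounded. Indeed, the term $d$ bounds $\mathbb E_\theta\varphi^*$, and (6.3) then bounds $\varphi$ from below. Next, $\varphi$ is bounded above on $\Gamma$, where $\mu_t>0$, and hence on $Z\subset{\rm conv}\,\Gamma$. So a global minimizer equal to its envelope exists, and we take $\varphi_t$ to be one.

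Write $\pi_t=\pi_{\varphi_t}$. Add $\pm\tau$ to the single value $\varphi_t(\mathbf w)$ and let $\tau\downarrow0$. By dominated convergence, $\Phi_t$ changes by $\pm\tau(\mu_t(\mathbf w)-\pi_t(\mathbf w))+o(\tau)$, and the function moves by $\tau\pi_t(\mathbf w)+o(\tau)$ in the distance $d$. Optimality and the triangle inequality for $d$ give

$$|\mu_t(\mathbf w)-\pi_t(\mathbf w)|\le\eta\,\pi_t(\mathbf w)\quad\text{for all }\mathbf w\in Z'.\tag{6.4}$$

*Each $\varphi_t$ is $3L$-Lipschitz on $Z$.* This is clear for $t=0$, so let $t\ge1$. A point $\mathbf w\in Z$ is interior to ${\rm conv}\,\Gamma$, so the envelope has a subgradient $\theta$ there. Choose $\mathbf v\in\Gamma$ with $\langle\theta,\mathbf v\rangle=2\|\theta\|_\infty$. By (6.4), $\pi_t(\mathbf v)>\delta/(8k)$. By (6.1), $\mathbf v$ is therefore the maximizer for some $\theta'$ with $\|\theta'\|_\infty\le L$. Add the inequalities

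$$\varphi_t(\mathbf v)\ge\varphi_t(\mathbf w)+\langle\theta,\mathbf v-\mathbf w\rangle,\qquad\varphi_t(\mathbf w)\ge\varphi_t(\mathbf v)+\langle\theta',\mathbf w-\mathbf v\rangle.$$

This gives $\|\theta\|_\infty\le\langle\theta,\mathbf v-\mathbf w\rangle\le\langle\theta',\mathbf v-\mathbf w\rangle\le3L$, which proves the claim.

*Movement.* Since $\varphi_{t-1}$ is $\mathcal F_{t-1}$-measurable and Lipschitz,

$$\mathbb E\big[\Phi_t(\varphi_t)+\eta\,d(\varphi_t,\varphi_{t-1})\big]\le\mathbb E\,\Phi_t(\varphi_{t-1})\le\mathbb E\,\Phi_{t-1}(\varphi_{t-1})+3L\,\mathbb E\|\mathbf z_t-\mathbf z_{t-1}\|.$$

We have $\varphi_0^*=2(\|\theta\|_\infty-3L)_+$, so $\bar\pi_0=0$ and $\Phi_0(\varphi_0)\le8\delta L$. Summing over $t$ and using (6.2),

$${\rm mov}(\bar\pi)\le\big(3L\,{\rm mov}(\mathbf z)+8\delta L\big)/\eta.$$

Finally, let $\rho_t=\pi_t(\mathbf z_t)/\big(\pi_t(Z)\,p_t(\mathbf z_t)\big)$. By (6.4), $\pi_t$ and $p_t$ have the same support in $Z$, so $\mathbb E_t\rho_t=1$. Also by (6.4), $\rho_t\in[\frac{1-\eta}{1+\eta},\frac{1+\eta}{1-\eta}]\subseteq[1-\epsilon,1+\epsilon]$. The vector $\hat{\mathbf z}_t$ is the mean of $\pi_t$ conditioned on $Z$, so $\|\hat{\mathbf z}_t-\bar\pi_t\|\le3\pi_t(\Gamma)\le4\delta$. Hence ${\rm mov}(\hat{\mathbf z})\le{\rm mov}(\bar\pi)+8\delta T$, and the lemma follows. ∎

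#### 6.2. Tracking each generator

In Sections 6.2 and 6.4, $\mathbf y$ is a process in $\mathbb R^n$ with $\mathbf y_0=0$ and $\sum_t\|\mathbf y_t-\mathbf y_{t-1}\|\le1$ always. Put $\bar{\mathbf y}_t=\mathbb E_t\mathbf y_t$ and $\sigma_{t,i}=\mathbb E_t|y_{t,i}-\bar y_{t,i}|$. Every $\epsilon$-weight $\rho$ satisfies

$$|\mathbb E_t[\rho y_{t,i}]-\bar y_{t,i}|=|\mathbb E_t[(\rho-1)(y_{t,i}-\bar y_{t,i})]|\le\epsilon\sigma_{t,i}.\tag{6.5}$$

**Lemma 6.2.** *For $\epsilon\in(0,\frac12]$, there are adapted processes $\mathbf u,\mathbf h$ starting at $0$, with $\|\mathbf u_t\|\le2$ and $\|\mathbf h_t\|\le6$, such that*

$$|u_{t,i}-\bar y_{t,i}|\le\epsilon\sigma_{t,i},\qquad\tfrac14\sigma_{t,i}\le h_{t,i}\le3\sigma_{t,i},$$

$${\rm mov}(\mathbf u)\le C\epsilon^{-1}\log(nT),\qquad{\rm mov}(\mathbf h)\le C\log(nT).$$

*Proof.* Fix a coordinate and drop its index. Apply Lemma 6.1 to $y$ with $k=1$ and $\delta=1/(nT)$, and let $u=\hat y$. Its accuracy follows from (6.5).

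To define $h$, let $c_0=0$ and let $c_t\in[-1,1]$ minimize $\mathbb E_t|y_t-c|+\frac12|c-c_{t-1}|$. Comparing with $c=c_{t-1}$ gives

$$\mathbb E|y_t-c_t|+\tfrac12\mathbb E|c_t-c_{t-1}|\le\mathbb E|y_{t-1}-c_{t-1}|+\mathbb E|y_t-y_{t-1}|,$$

so ${\rm mov}(c)\le2\,{\rm mov}(y)$. Comparing with $c=\bar y_t$ gives

$$\mathbb E_t|y_t-c_t|\le\sigma_t+\tfrac12|\bar y_t-c_t|\le\sigma_t+\tfrac12\mathbb E_t|y_t-c_t|.$$

The triangle inequality also gives $\sigma_t\le2\mathbb E_t|y_t-c_t|$. Thus $z_t=|y_t-c_t|$ satisfies $\mathbb E_tz_t\in[\sigma_t/2,2\sigma_t]$, $z_t\le2$, and ${\rm mov}(z)\le3\,{\rm mov}(y)$.

Apply Lemma 6.1 to $z$ with accuracy $\frac12$ and the same $\delta$, and let $h=\hat z$. Since $z\ge0$, we have $h_t\in[\frac12,\frac32]\cdot\mathbb E_tz_t\subseteq[\sigma_t/4,3\sigma_t]$.

The movement bounds follow by summing over coordinates, because ${\rm mov}(\mathbf y)\le1$ and $n\delta T=1$. The norm bounds follow from $\|\mathbf y_t\|\le1$ and $\sum_i\sigma_{t,i}\le2$. ∎

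#### 6.3. Choosing the swing generators

Let $\Lambda=1+\log_2(n+1)$ and $s_\ell=2^{2-\ell}$. Fix an integer $J\ge1$. The seed $\xi=(\xi_{\ell,i})_{\ell\le J,\,i\le n}$ consists of independent uniform variables on $(0,1)$.

**Lemma 6.3.** *To each seed and each $\mathbf h\in\mathbb R_+^n$ with $\|\mathbf h\|\le6$, one can assign matrices $Q\in\mathbb R^{mJ\times n}$ and $R\in\mathbb R^{n\times mJ}$ and a diagonal $0/1$ matrix $N$, with the following properties.*

*(a) $A(RQ+N)=A$. The columns of $Q$ have norm at most $m$, and those of $R$ have norm at most $1$.*

*(b) For every $j$, $\ \mathbb E_\xi\sum_i|(RQ)_{ji}|\,h_i\le2(m+1)\Lambda h_j$.*

*(c) $\mathbb E_\xi\|N\mathbf h\|\le(m+1)s_J$.*

*(d) If $Q',R'$ belong to $\mathbf h'$ and the same seed, then*

$$\mathbb E_\xi\sum_ih_i\big(\|(Q-Q')\mathbf e_i\|+\|(R-R')Q\mathbf e_i\|\big)\le8m(m+1)\Lambda\|\mathbf h-\mathbf h'\|.$$

*Proof.* Order the index sets of linearly independent columns of $A$ first by size, then by the volume they span, and then by a fixed tie-breaking rule. For $S\subseteq[n]$, let $B(S)$ be the greatest such subset of $S$. Say that $S$ *covers* $i$ if $B(S\cup\{i\})=B(S)$. In that case

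$$\mathbf a_i=\sum_{j\in B(S)}\lambda_j\mathbf a_j\quad\text{with all }|\lambda_j|\le1,\tag{6.6}$$

because $B(S)$ spans $\mathbf a_i$, and exchanging $j$ for $i$ multiplies the volume by $|\lambda_j|$. If $S$ does not cover $i$, then $i\notin S$ and $i\in B(S\cup\{i\})$.

For $1\le\ell\le J$, define

$$q_\ell(r)=\min\{1,(r/s_\ell-1/n)_+\},\qquad S_\ell=\{i:\xi_{\ell,i}\le q_\ell(h_i)\}.$$

The function $s_\ell q_\ell$ has slope $1$ on $(s_\ell/n,\ s_\ell+s_\ell/n)$ and slope $0$ elsewhere. Each point lies in at most $\Lambda$ of these intervals, so

$$\sum_\ell s_\ell\,|q_\ell(r)-q_\ell(r')|\le\Lambda|r-r'|.\tag{6.7}$$

Let $V_\ell$ be the set of indices not covered by $S_\ell$, and let $V_0=[n]$. Write $h(V)=\sum_{i\in V}h_i$. We claim that

$$\mathbb E_\xi\,h(V_\ell)\le(m+1)s_\ell.\tag{6.8}$$

For $\ell=0$, this follows from $\|\mathbf h\|\le6$. For $\ell\ge1$, the event $i\in B(S_\ell\cup\{i\})$ does not depend on $\xi_{\ell,i}$. Hence

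$$\sum_iq_\ell(h_i)\,\mathbb P(i\in V_\ell)\le\sum_i\mathbb P(i\in B(S_\ell))\le m.$$

If $i$ can belong to $V_\ell$, then $q_\ell(h_i)<1$, and so $h_i\le s_\ell(q_\ell(h_i)+1/n)$. This proves (6.8).

Now view $\mathbb R^{mJ}$ as $J$ blocks of $m$ slots. The matrix $R$ sends the slots of block $\ell$ to the vectors $\mathbf e_j$, $j\in B(S_\ell)$, in increasing order of $j$. It sends unused slots to $0$. Assign each $i$ to the first level $\ell$ for which $S_\ell$ covers it. Column $i$ of $Q$ holds the coefficients (6.6) in block $\ell$ and is zero elsewhere, and $N_{ii}=0$. If no level covers $i$, column $i$ of $Q$ is zero and $N_{ii}=1$.

Property (a) is immediate. Property (c) follows from (6.8), since the unassigned indices lie in $V_J$.

For (b), an index assigned to level $\ell$ lies in $V_{\ell-1}$, so

$$\sum_i|(RQ)_{ji}|h_i\le\sum_\ell\mathbf 1\{j\in S_\ell\}\,h(V_{\ell-1}).$$

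The sets $S_\ell$ and $V_{\ell-1}$ are independent. By (6.8), the expectation is at most $2(m+1)\sum_\ell s_\ell q_\ell(h_j)$. Now use (6.7) with $r'=0$.

For (d), let $S_\ell'$ be the samples for $\mathbf h'$, and let $W$ be the union of the sets $V_{\ell-1}$ over all levels with $S_\ell\ne S'_\ell$. If no level differs, the matrices agree. Otherwise, an index $i\notin W$ is covered before the first level that differs. It then has the same column in $Q$ and $Q'$, and $R$ and $R'$ agree on its block, so it contributes nothing. An index $i\in W$ contributes at most $4mh_i$. By independence of the levels, (6.8) and (6.7),

$$\mathbb E_\xi h(W)\le\sum_\ell2(m+1)s_\ell\sum_i|q_\ell(h_i)-q_\ell(h'_i)|\le2(m+1)\Lambda\|\mathbf h-\mathbf h'\|.\qquad∎$$

#### 6.4. Analysis of SWING

**Proposition 6.4.** *There is an adapted process $\mathbf x$ with $\mathbf x_0=0$ and ${\rm mov}(\mathbf x)\le Cm^4\log^2n\,\log^2(nT)$, such that for every $t$ there are $1$-weights $\rho_t,\rho_{t,1},\dots,\rho_{t,n}$ with*

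$$A\mathbf x_t=\mathbb E_t[\rho_tA\mathbf y_t],\qquad x_{t,j}=\mathbb E_t[\rho_{t,j}\,y_{t,j}]\quad\text{for all }j.\tag{6.9}$$

*Proof.* Set $\epsilon=1/(100(m+1)\Lambda)$ and $J=2+\lceil\log_2T\rceil$, so that $s_J\le1/T$. Take $\mathbf u,\mathbf h$ from Lemma 6.2 and put $\mathbf r_t=\mathbf y_t-\mathbf u_t$. Then

$$\mathbb E_t|r_{t,i}|\le2\sigma_{t,i}\le8h_{t,i}.\tag{6.10}$$

Fix a seed, and let $Q_t,R_t,N_t$ be the matrices of Lemma 6.3 for $\mathbf h_t$. They are adapted. The process $\mathbf z_t=Q_t\mathbf r_t$ satisfies $\|\mathbf z_t\|\le3m$. Apply Lemma 6.1 to it with $k=mJ$ and $\delta=1/(2T)$, obtaining $\epsilon$-weights $\rho_t^\xi$. Define

$$\mathbf v_t=\mathbb E_t[\rho^\xi_t\mathbf r_t],\qquad\mathbf x^\xi_t=\mathbf u_t+R_tQ_t\mathbf v_t+N_t\mathbf v_t,\qquad\mathbf x_t=\mathbb E_\xi\,\mathbf x_t^\xi.$$

The seed enters only through finitely many sampled sets, so the last expectation is a finite average. Note that $Q_t\mathbf v_t=\hat{\mathbf z}_t$. By (6.5) and Lemma 6.2, for every seed,

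$$|v_{t,i}|\le2\epsilon\sigma_{t,i}\le8\epsilon h_{t,i}.\tag{6.11}$$

*The aggregates.* By Lemma 6.3(a), $A\mathbf x_t^\xi=A(\mathbf u_t+\mathbf v_t)=\mathbb E_t[\rho_t^\xi A\mathbf y_t]$. So the first identity in (6.9) holds with $\rho_t=\mathbb E_\xi\rho_t^\xi$.

*The coordinates.* By (6.11), Lemma 6.3(b) and $h_{t,j}\le3\sigma_{t,j}$,

$$|x_{t,j}-\bar y_{t,j}|\le\epsilon\sigma_{t,j}+16\epsilon(m+1)\Lambda h_{t,j}+2\epsilon\sigma_{t,j}\le\tfrac12\sigma_{t,j}.$$

Write $x_{t,j}=\bar y_{t,j}+\gamma\sigma_{t,j}$ with $|\gamma|\le\frac12$, and let $\chi={\rm sign}(y_{t,j}-\bar y_{t,j})$. Then $\rho_{t,j}=1+\gamma(\chi-\mathbb E_t\chi)$ is a $1$-weight that satisfies (6.9).

*Movement.* We have

$$\mathbf z_t-\mathbf z_{t-1}=Q_{t-1}(\mathbf r_t-\mathbf r_{t-1})+(Q_t-Q_{t-1})\mathbf r_t.$$

Bound the first term by Lemma 6.3(a). For the second, condition on $\mathcal F_t$ and use (6.10) and Lemma 6.3(d). This gives

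$$\mathbb E_\xi\,{\rm mov}(\mathbf z)\le m(1+{\rm mov}(\mathbf u))+64m(m+1)\Lambda\,{\rm mov}(\mathbf h)\le Cm^2\Lambda\log(nT).$$

Lemma 6.1 then yields

$$\mathbb E_\xi\,{\rm mov}(\hat{\mathbf z})\le\frac{CmJ}\epsilon\big(\mathbb E_\xi\,{\rm mov}(\mathbf z)+2m\big)\le Cm^4\Lambda^2\log^2(nT).$$

Next,

$$R_t\hat{\mathbf z}_t-R_{t-1}\hat{\mathbf z}_{t-1}=R_{t-1}(\hat{\mathbf z}_t-\hat{\mathbf z}_{t-1})+(R_t-R_{t-1})Q_t\mathbf v_t.$$

The first term has norm at most $\|\hat{\mathbf z}_t-\hat{\mathbf z}_{t-1}\|$. By (6.11) and Lemma 6.3(d), the second contributes at most $64\epsilon m(m+1)\Lambda\,{\rm mov}(\mathbf h)$ in total. Finally, (6.11) and Lemma 6.3(c) give $\mathbb E_\xi\|N_t\mathbf v_t\|\le1/T$, so the terms $N_t\mathbf v_t$ contribute at most $2$. Adding ${\rm mov}(\mathbf u)$ and using ${\rm mov}(\mathbf x)\le\mathbb E_\xi\,{\rm mov}(\mathbf x^\xi)$ completes the proof. ∎

#### 6.5. From priors to worst-case instances

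Fix $T$ and a guess $G>0$. Call an instance *admissible* if it has length at most $T$ and ${\rm OPT}\le G$.

Consider a finitely supported prior on admissible instances. Pad each instance to length $T$ with zero-cost rounds in which its last optimal decision stays feasible. Let $\mathcal F_t$ be generated by the first $t$ rounds, and let $\mathbf y$ be an optimal trajectory. Apply Proposition 6.4 to $\mathbf y/G$ and scale back.

By (6.9), $x_{t,i}$ is a convex combination of points of $I_{t,i}$, and $A\mathbf x_t$ is a convex combination of points of $\mathcal D_t$. So $\mathbf x_t\in X_t$. The weights lie in $[0,2]$ and the costs are nonnegative, so Jensen's inequality, applied to each term of $f_t$, gives $f_t(\mathbf x_t)\le2\,\mathbb E_tf_t(\mathbf y_t)$. The expected total cost is therefore at most $K_0(T)G$, where

$$K_0(T)=Cm^4\log^2n\,\log^2(nT).$$

A deterministic online algorithm assigns a point of the current feasible set to each finite history. The algorithms thus form a product of compact convex sets, which is compact by Tychonoff's theorem. The cost on any one instance is a continuous convex function on this product.

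For any finite family of admissible instances, the minimax theorem (Sion, 1958) and the bound above give one algorithm with cost at most $K_0(T)G$ on all of them. By the finite intersection property, some algorithm $\mathcal A_{G,T}$ has cost at most $K_0(T)G$ on every admissible instance.

It remains to remove the knowledge of $G$ and $T$. Let ${\rm OPT}_t$ be the optimum of the first $t$ rounds, which is nondecreasing in $t$. While ${\rm OPT}_t=0$, stay at $0$, which is feasible and free. Afterwards, let $G_t$ be the least number $2^j\ge{\rm OPT}_t$ with $j\in\mathbb Z$, and let $T_t$ be the least number $n^{2^j}\ge t$ with integer $j\ge0$. Dispatch the decision that $\mathcal A_{G_t,T_t}$ makes on the whole history.

Call a maximal run of rounds with the same pair $(G_t,T_t)$ a *phase*, and call $K_0(T_t)G_t$ its *budget*. The algorithm followed in a phase pays at most the budget from round 1 to the end of that phase. In particular, it ends the phase within that distance of $0$. Routing each switch through $0$ shows that our total cost is at most twice the sum of the budgets.

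Each new phase at least doubles the budget. Either $G_t$ at least doubles, or $\log^2(nT_t)$ grows by a factor of at least $9/4$. The total cost is therefore at most four times the last budget. On an instance of length $T$, the last phase has $G_t\le2\,{\rm OPT}$ and $T_t\le\max\{n,T^2\}$. Hence

$$C_{\rm ALG}\le32\,K_0(T)\,{\rm OPT},$$

which proves Theorem 3.1. ∎
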